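# Knowing the Polyhedron Is Not Enough: A Cold-Start Lower Bound for Local Single-Release Nearest Point Algorithms with Small Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The point of a polyhedron nearest to a given point $p$ can be found by walking on faces, releasing one constraint whenever the current face offers no progress. For each large $n$ we construct a single $n$-dimensional simplicial cone on which this walk, started at the apex, needs $n^{\Omega(\log n)}$ steps for some $p$ under every local rule with at most $n^c$ bits of memory, where $c>0$ is a constant. A local rule may be randomized and may depend arbitrarily on the cone. It sees the exact inner products of $p$ with the current generators and with all improving ones. In particular, no ordering of the codimension-1 superfaces fixed in advance of $p$ makes Stromberg's escape algorithm polynomial, although a walk of at most $n$ steps from the apex always exists.

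**2020 Mathematics Subject Classification:** 90C20, 65K05, 68Q25

## 1 Introduction

Let $V$ be a matrix with $n$ linearly independent columns $v_g$, and let $\mathcal P=\{Vz\mid z\ge0\}$. We call the indices $g$ *generators* and identify a face of $\mathcal P$ with its set of generators. Given $p$, put $f(z)=\|Vz-p\|^2$. For a face $T$, let $z^T$ minimize $f$ among the vectors supported on $T$, with no sign constraints.

Following Stromberg [9], an *escape* along $T$ moves the current point toward $Vz^T$ until it arrives or is about to leave $\mathcal P$. A face $S$ is *stationary* if $z^S$ is positive on $S$. A generator $g\notin S$ is then *improving* if $z^{S\cup\{g\}}_g>0$, or equivalently if $\partial f/\partial z_g<0$ at $z^S$. The point $Vz^S$ is nearest to $p$ exactly when no generator is improving.

A *step* from $S$ begins with an *ascent*, which is an escape along $S\cup\{g\}$ for one improving $g$. It continues with *descents*, which are escapes along the smallest face containing the current point, until the minimizer of a stationary face is reached. The only freedom is the choice of $g$.

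In [9] that choice is made by an *enumerator*, a list of candidate superfaces attached to each face. The lists do not depend on $p$, but any amount of work on $\mathcal P$ may go into preparing them. We will show that no such preparation of the codimension-1 superfaces gives a polynomial algorithm. The result is stated for a much larger class of choices.

**Definition 1.1.** A *local rule with $\mu$ bits of memory* is any function, depending arbitrarily on $V$, which receives

- the stationary face $S$ and the set $I$ of improving generators,
- the numbers $\langle v_g,p\rangle$ for $g\in S\cup I$,
- a string of $\mu$ bits, initially zero,

and returns an element of $I$ and a new string. A randomized rule may also use fresh coins at each step and a read-only random seed of any length.

Such a rule can compute the current point, every negative multiplier and the outcome of every available step. It can even solve the whole problem restricted to $S\cup I$.

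**Theorem 1.1.** *There is a constant $c>0$ with the following property. For every sufficiently large $n$ there are an $n$-dimensional simplicial cone $\mathcal P$ and a finite set of points, all given by rational data of size polynomial in $n$. If $p$ is drawn uniformly from this set, then every local rule with at most $n^c$ bits of memory, started at the apex, takes at least $n^{c\log n}$ steps with probability at least $1-2^{-n^c}$.*

The steps above are also those of Wolfe's method [10] and of the Lawson–Hanson algorithm [8]. De Loera, Haddock and Rademacher [4] proved an exponential bound for one insertion rule. Disser and Mosis [6] transferred simplex lower bounds to several others, including randomized and history-based rules. For those particular rules their bounds are larger than ours.

Bounds for classes of simplex rules include Black's for shadow vertex and steepest edge rules [2], and those of Disser, Loho, Maat and Mosis for deterministic rules that see only certain rankings of the improving pivots [5]. Bach, Disser, Huiberts and Mosis [1] treat all rules, but for convex *maximization*. Memory lower bounds for convex feasibility [11] concern an oracle which selects the answer, whereas a local rule sees every improving generator.

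Some restriction on the rule is unavoidable from a cold start, as the following elementary fact shows.

**Lemma 1.1.** *For every simplicial cone and every $p$, some sequence of at most $n$ steps leads from the apex to the nearest point.*

*Proof.* Let $S\neq\emptyset$ be stationary. The largest ball in this face centered at $Vz^S$ touches a facet $S'$ at a relatively interior point, and that point is $Vz^{S'}$. Thus $S'$ is stationary and one ascent leads from $S'$ to $S$. Apply this repeatedly, beginning with the optimal face. ∎

The cone of Theorem 1.1 encodes a hidden binary forest. A node can be built only when both of its children are present, and building it erases the work on lower nodes that is not already in use. A rule must therefore search for matching nodes, and each success makes it forget most of the search. Resetting a subproblem is an idea from [7] and [4]. The final counting argument is in the style of the time–space tradeoffs of Borodin and Cook [3].

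*The construction.* For a large integer $L$ put
$$\lambda=100^L,\qquad H=3L+2,\qquad K=\lambda^{100}.$$
Take $2^{H-h}K$ *nodes* of each height $h=0,\dots,H$, and number them $1,\dots,R$ in order of increasing height. Then $R\le\lambda^{101}$. The sets $\{2i-1,2i\}$ are the *pairs*, with *minor* node $2i-1$ and *major* node $2i$.

A *forest* consists of a bijection, for each $h\ge1$, from the pairs of height $h-1$ to the nodes of height $h$. It assigns to each pair its parent.

A leaf $q$ has generators $(q,+)$ and $(q,-)$. A node $q$ of height $h\geq1$ has generators $(q,P,+)$ and $(q,P,-)$ for *every* pair $P$ of height $h-1$. Given a forest, a generator is *enabled* if it belongs to a leaf or if $P$ is the pair of children of $q$. So each node has one enabled generator of each sign.

Let $\varepsilon>0$ be a small square of a rational number. We define linear functions of $z$ as follows.

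- $x_q$ is $\varepsilon^{2q}$ times the sum of the coefficients of the generators of $q$.
- $d_q$ is the same expression with each coefficient multiplied by its generator's sign.
- $y_q$ is $\varepsilon^{2q}$ times the sum of the coefficients of all generators $(u,P,\pm)$ with $q\in P$.

Define affine functions by $\alpha_R=\beta_R=3^{R+2}$ and
$$\alpha_{q-1}=\alpha_q+\beta_q-40d_q,\qquad \beta_{q-1}=\alpha_q+2\beta_q-20d_q. \tag{1.1}$$
The *residuals* are $\rho_q=x_q-y_q-1$ and $\zeta_q=d_q-\alpha_q$. The objective is
$$f(z)=\sum_q\varepsilon^{-q}(\rho_q^2+\zeta_q^2)+\sum_g(\varepsilon^{2R}z_g+\Gamma_g)^2, \tag{1.2}$$
where $\Gamma_g=0$ if $g$ is enabled and $\Gamma_g=\Gamma$ otherwise.

This has the form $\|Vz-p\|^2$ with independent columns, and **the forest affects only $p$**. For an enabled generator, the number $\langle v_g,p\rangle$ does not depend on the forest either.

While only enabled generators are used, the first sum in (1.2) stays at most its value at $z=0$. Hence for large $\Gamma$ no other generator is ever improving. From now on all faces consist of enabled generators. If $u$ has children $a<b$, we then have
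$$y_b=\varepsilon^{-2(u-b)}x_u,\qquad y_a=\varepsilon^{-2}y_b. \tag{1.3}$$

We write $s\approx t$ for $s-t=O(\varepsilon)$. The implied constants below come from recursions of length $R$ with bounded coefficients, and are at most $2^{\mathrm{poly}(R)}$. Consequently $\varepsilon$, and then $\Gamma$, can be chosen with polynomially many bits.

**Definition 1.2.** Fix a face $T$. We say that a node *has* those of its generators which lie in $T$.

- A node is *lit* if it has a generator and all its children are full.
- A lit node is *full* if it has two generators. Otherwise it is a *head*, whose *sign* is that of its generator.
- A node is *loaded* if its parent has a generator and either it is minor or its minor sibling is full.

**Lemma 1.2.** *At $z=z^T$ all residuals are $O(1)$, and the following hold for every node $q$.*

*(a) If $q$ is unlit, then $x_q\approx0$.*

*(b) If $q$ is loaded, then $\rho_q\approx0$. Otherwise $y_q\approx0$.*

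*(c) If $q$ has two generators, then $d_q\approx\alpha_q$. If $q$ is full, then $\rho_q\approx0$.*

*(d) If $q$ is a head of sign $\sigma$, then $x_q=\sigma d_q$. Moreover $d_q\approx\alpha_q$ if $q$ is loaded, and $d_q\approx(\alpha_q+\sigma)/2$ if not.*

*Suppose instead that $z$ is supported on $T$, has residuals $O(1)$, and satisfies $\partial f/\partial z_g=0$ for all $g\in T$ except possibly one generator of a head $u$ or of a descendant of $u$. Then (a)–(d) hold at all nodes other than $u$ and its descendants.*

*Proof.* Let $\Lambda$ be one plus the largest absolute residual, and for the moment let $\approx$ allow errors $O(\varepsilon\Lambda)$. Downward induction gives $d_q,\alpha_q=O(\Lambda)$ and $z_g=O(\varepsilon^{-2R}\Lambda)$.

If $q$ has children $a<b$, the equation $\partial f/\partial z_g=0$ for its generator of sign $\sigma$ reads
$$\varepsilon^q(\rho_q+\sigma\zeta_q+\sigma\theta_q)=\varepsilon^a\rho_a+\varepsilon^b\rho_b+O(\varepsilon^{2R}\Lambda). \tag{1.4}$$
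Here $\theta_q=O(\varepsilon\Lambda)$ comes from the dependence of the lower $\alpha$'s on $d_q$, and is independent of $\sigma$. For a leaf the terms in $a,b$ are absent.

If $q$ has two generators, subtracting the two equations gives $\zeta_q\approx0$. Adding them shows, by induction on height, that
$$\varepsilon^q\rho_q=O(\varepsilon^{2R}\Lambda)\quad\text{for full }q. \tag{1.5}$$
This proves (c). Dividing (1.4) by $\varepsilon^a$ gives $\rho_a\approx0$. If $a$ is full, (1.5) and division by $\varepsilon^b$ give $\rho_b\approx0$. This is the first half of (b).

We prove (a) by induction on height. An unlit node with a generator has a child $w$ that is not full. That child is unlit or has a single generator, so $x_w=O(\Lambda)$ and hence $y_w=O(\Lambda)$. Now (1.3) gives (a). The same bound for a minor node that is not full, together with (1.3), gives the second half of (b).

For a head, (1.4) and (1.5) give $\rho_q+\sigma\zeta_q\approx0$. With (b) this yields (d).

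At $z^T$, each $d_q$ is therefore close to $0$, $\alpha_q$ or $(\alpha_q\pm1)/2$, and each $\rho_q$ is close to $0$, $-1$ or $\pm d_q-1$. Downward induction gives $\Lambda=O(1)+O(\varepsilon\Lambda)$, so $\Lambda=O(1)$.

Finally, the argument at $q$ used (1.4) only at $q$, at its parent, and at nodes in the subtree of a full child or full sibling of $q$. Since $u$ is not full, this avoids the exceptional generator whenever $q$ is outside the subtree of $u$. ∎

The *proper sign* of $q$ is $(-1)^k$, where $k$ is the number of lit nodes numbered above $q$. Consider the following conditions on a face.

- **(C1)** Every unlit node has at most one generator.
- **(C2)** Every full node is loaded, and every loaded node is lit.
- **(C3)** Every head has its proper sign.

The *group* of a head $r$ consists of the generators of $r$ and its descendants that lie in the face. If $r$ is loaded we add the generator of its parent. If $r$ is loaded and major we also add the generators of its sibling and of the sibling's descendants.

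Under (C1) and (C2) the groups partition the face. Indeed, an unlit node with a generator has exactly one child that is a loaded head. A full node whose parent is not full either has a head as parent or is the minor sibling of a loaded head.

**Lemma 1.3.** *A face $S$ is stationary if and only if it satisfies (C1)–(C3). In that case the limiting values of $\alpha_q,\beta_q$ at $z^S$, as $\varepsilon\to0$, both have the proper sign of $q$ and satisfy*
$$3^{R+2}\le|\beta_q|\le2|\alpha_q|. \tag{1.6}$$

*Proof.* Suppose (1.6) holds at $q$, with $\alpha_q,\beta_q>0$ say. If $d_q=0$, then (1.1) preserves (1.6) and the signs. If $\alpha_q/2\le d_q\le\alpha_q$, then
$$-\alpha_{q-1}\ge-\beta_{q-1}\ge5\alpha_q,$$
so (1.6) is preserved and both signs are reversed.

Let $S$ be stationary, so that $|d_q|\le x_q$ for all $q$. We use downward induction and Lemma 1.2. An unlit node has $d_q\approx0$, so by (c) it cannot have two generators. A head has the sign of $\alpha_q$ by (d). Every lit node has its limiting $d_q$ between $\alpha_q/2$ and $\alpha_q$. This proves (C1), (C3) and (1.6).

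A full node has $y_q\approx x_q-1\ge|d_q|-1$, so it is loaded. A loaded unlit node would have $y_q\approx-1$, which is impossible. This proves (C2).

Conversely, (C1) and (C3) give (1.6) by the same induction, so $x_r\ge4$ at every head $r$. It remains to apply the following claim to each group.

**Claim 1.1.** *Let $r$ be a head of a face satisfying (C1) and (C2). Suppose $z$, supported on enabled generators, has residuals $O(1)$ and $x_r\ge3$, and that $\rho_r\approx0$ if $r$ is loaded. Then both coefficients of every full node in the group of $r$ are positive. If $r$ is loaded, its parent $u$ has $x_u>0$.*

If $r$ is loaded, then $y_r\ge1$, so $x_u>0$. Working downward with (1.3), each full node $q$ of the group has $y_q\ge\varepsilon^{-2}$. Hence $x_q\ge\varepsilon^{-2}/2>|d_q|$. This proves the claim and the lemma. ∎

We can now describe every possible step.

**Lemma 1.4.** *The steps available at a stationary face $S$ are exactly the following. In each, $u$ is an unlit node, with children $a<b$ unless it is a leaf.*

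1. *(Attach.) If $u$ has no generator and $a$ is a head, either generator of $u$ may be added.*
2. *(Swap.) If $u$ has a generator of improper sign, it may be replaced by the other.*
3. *(Merge.) If $u$ has a generator and $a,b$ are heads, the second generator of $a$ may be added.*
4. *(Fire.) If $u$ is a leaf, its proper generator may be added. If $u$ has its proper generator and $a$ is full, the second generator of $b$ may be added. In both cases $u$ becomes a head. The descents then remove exactly the groups, in the enlarged face, of the heads numbered below $u$.*

*Proof.* Let $T=S\cup\{g\}$, where $g$ belongs to the node $q$. We find the sign of $z^T_g$ from Lemma 1.2 and (1.6).

Suppose $q$ has no generator in $S$. If it is a leaf, then $x_q\approx(1+\sigma\alpha_q)/2$, which is positive exactly when the sign $\sigma$ of $g$ is proper. Otherwise its minor child $a$ becomes loaded, and $y_a\approx x_a-1$. This is positive exactly when $a$ is a head, and then $T$ satisfies (C1)–(C3).

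Suppose $q$ is unlit and has one generator. At $z^T$ we have $x_q\approx0$ and $d_q\approx\alpha_q$, so $g$ is improving exactly when it is proper. The old coefficient then vanishes after a fraction $O(\varepsilon)$ of the segment from $z^S$ to $z^T$. Up to that time all residuals and all $d$'s change by $O(\varepsilon)$, so by Claim 1.1 nothing else vanishes. The resulting face satisfies (C1)–(C3).

Suppose $q$ is a head, so that it becomes full. The new coefficient has the sign of $x_q-|d_q|$. There are three cases.

- If $q$ is not loaded, then $x_q\approx1$ and $g$ is not improving.
- If $q$ is loaded and minor, its sibling $b$ becomes loaded. By (1.3), $g$ is improving exactly when $y_b\approx x_b-1$ is positive, that is, when $b$ is a head. Then $T$ satisfies (C1)–(C3).
- If $q$ is loaded and major, its parent $u$ becomes a head that is not loaded, of sign $\sigma$ say. By (1.3), $g$ is improving exactly when $x_u\approx(1+\sigma\alpha_u)/2$ is positive.

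It remains to follow the descents when $u$ fires. The face $T$ satisfies (C1) and (C2). Let $T_0$ be the union of the groups of its heads $r\ge u$. Call a node *kept* if it is lit in $T_0$. Every node above $u$ that is lit in $T$ is kept. The kept nodes below $u$ are full and occur in whole pairs, because $u$ is neither full nor loaded.

For any $T'$ with $T_0\subseteq T'\subseteq T$, Lemma 1.2 gives the same limiting values of $d_q$ for $q\ge u$. By Claim 1.1, $z^{T'}$ is positive on $T_0$. Thus no generator of $T_0$ is removed.

Every point of the path is a convex combination of $z^S$ and such vectors $z^{T'}$. It follows that along the path:

- all residuals are $O(1)$;
- $d_q$ is constant up to $O(\varepsilon)$ for $q>u$;
- $d_q\approx\alpha_q$ for kept $q<u$, which also holds at $z^S$ since $b$ is a loaded head there;
- the derivative of $f$ vanishes for each generator of the current face other than $g$.

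In particular the last part of Lemma 1.2 applies. By symmetry assume $\alpha_u>0$. The quantity $\tau=d_u$ moves continuously from approximately $0$ to approximately $(\alpha_u+1)/2$.

For $q<u$ define affine functions $\tilde\alpha_q(\tau),\tilde\beta_q(\tau)$ by running (1.1) from the limiting values of $\alpha_u,\beta_u$. In this recursion use $d_u=\tau$, use $d_q=\tilde\alpha_q$ at kept nodes, and use $d_q=0$ at the others. Put $\xi_q=\tilde\alpha_q/\tilde\beta_q$.

**Claim 1.2.** *For each $q<u$ that is not the minor node of a kept pair, there is an interval $J_q$ on which $|\tilde\beta_q|\ge3^{q+2}$ and $\xi_q$ decreases from $1/3$ to $-2$. The intervals shrink by inclusion as $q$ decreases, and lie in $[\alpha_u/100,\,3\alpha_u/16]$. If $q$ is not kept, then $J_{q-1}$ begins where $\xi_q=-1/2$.*

To begin, put $k_1=\alpha_u+\beta_u$ and $k_2=\alpha_u+2\beta_u$. Then
$$\xi_{u-1}=\frac{k_1-40\tau}{k_2-20\tau},\qquad J_{u-1}=\Big[\frac{3k_1-k_2}{100},\ \frac{k_1+2k_2}{80}\Big].$$
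On this interval the denominator is at least $k_2/4$, and the required bounds follow from (1.6).

At a node that is not kept,
$$(\tilde\alpha_{q-1},\tilde\beta_{q-1})=\tilde\beta_q\,(\xi_q+1,\ \xi_q+2).$$
We take the subinterval on which $\xi_q$ goes from $-1/2$ to $-5/3$. There $\xi_q+2\ge1/3$.

At a kept node,
$$(\tilde\alpha_{q-1},\tilde\beta_{q-1})=\tilde\beta_q\,(1-39\xi_q,\ 2-19\xi_q).$$
We take the subinterval on which $1/98\le\xi_q\le5/77$. There $2-19\xi_q>1/3$, and $\xi_{q-1}$ traverses $[-2,1/3]$ in the direction opposite to that of $\xi_q$. The two nodes of a kept pair reverse the direction twice. This proves the claim.

We now show by downward induction that, from the first time $\tau$ reaches $J_q$, every lit node above $q$ is kept. Only the step past a node $q$ that is not kept needs proof.

Unlit nodes have $d\approx0$, so the induction hypothesis gives $\alpha_q\approx\tilde\alpha_q(\tau)$. Consider the first times at which $\tau$ reaches the points of $J_q$ with $\xi_q=1/3$ and $\xi_q=-1/2$. At these times $\alpha_q$ has opposite signs and absolute value at least $8$.

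Suppose $q$ is full at the first of these times. Then $y_q\approx x_q-1\ge|d_q|-1$, so $q$ is loaded. Its parent is not kept, hence is unlit. So $q$ is minor and its sibling is loaded. The sibling is not kept, for otherwise $q$ would belong to a kept group. It is therefore unlit, and $y_{q+1}\approx-1$. This contradicts $z\ge0$.

Hence if $q$ were still lit at the second time, it would be a head with the same sign at both times. By Lemma 1.2(d), $x_q$ would be negative at one of them. This completes the induction.

The final face contains $T_0$, has the same lit nodes, and is the union of its groups. It is therefore $T_0$. ∎

We record three consequences of Lemma 1.4.

- Only a firing creates a head.
- The available steps and their outcomes depend on the forest only through the parents of lit nodes.
- The run cannot stop until every node is lit, since some step is available at the lowest unlit node.

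*The counting argument.* Choose the forest uniformly at random, and fix a deterministic local rule with $2\lambda$ bits of memory. Its numerical input is a fixed function of $S$ and $I$. A *configuration* is a stationary face together with a memory string.

A node of height $3\ell$, $3\ell+1$ or $3\ell+2$ has *level* $\ell$. It is a *base node* if its height is $3\ell$.

The *status* of a pair records which of its nodes are heads, their signs, which of these heads are loaded, and the sign of the parent's generator if a head is loaded. There are boundedly many statuses. A pair with no head has the *empty* status. The statuses and the forest determine the stationary face, and each group involves at most $\lambda$ nodes.

**Definition 1.3.** An *$m$-list of level $\ell$* is a sequence of at most $\lambda$ entries, each consisting of a memory string and a status for every pair. We require that at most $m$ pairs, all of level at least $\ell$, ever have nonempty status. We also require that each pair changes status at most five times along the list.

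Lists are defined without reference to the forest. Given a forest and $\ell\ge1$, we *play* a list by treating its entries in order. We decode an entry into a configuration, abandoning the list if it does not describe one. We then run the rule from that configuration until it stops or $\lambda^9$ distinct base nodes of level $\ell-1$ have fired.

A pair of height $3\ell-2$ is *discovered* if both its nodes become lit in one of these runs, although neither is lit in that run's entry or in any earlier entry.

**Lemma 1.5.** *With probability at least $1-2^{-\lambda}$ the following holds. For all $1\le\ell\le L$ and $\lambda^2\le m\le2\lambda^3$, every $m$-list of level $\ell$ discovers fewer than $3m/2$ pairs.*

*Proof.* Fix a list. Condition on all bijections of the forest except the one from the pairs of height $3\ell-3$ to the nodes of height $3\ell-2$. We reveal this bijection only as it is needed. Decoding an entry asks for the children of certain nodes of height $3\ell-2$. A run asks for the parent of a pair when one of its nodes fires. In all, at most $Q=2\lambda^{10}$ values are revealed.

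Call a request for a parent a *hit* if it returns a new node whose sibling has already been revealed. Given the past, the answer is uniform among the unrevealed nodes. So its probability of being a hit is at most $Q/(K-Q)\le2Q/K$.

Each discovered pair accounts for a different hit. The probability of at least $k$ discoveries is therefore at most
$$\binom Qk(2Q/K)^k\le\lambda^{-79k}.$$

We now count the lists. The memory strings allow at most $2^{2\lambda^2}\le4^m$ choices. Each of the $m$ pairs allows at most $R\le\lambda^{101}$ names and $O(\lambda^5)$ histories of statuses. For large $L$ there are thus at most $\lambda^{107m}$ lists. Since $79\cdot3/2>118$, the total failure probability is at most $\sum_{\ell,m}\lambda^{-11m}\le2^{-\lambda}$. ∎

Fix a forest satisfying the conclusion of Lemma 1.5, and consider the run from the apex. Let $N_j(t)$ be the number of heads of level $j$ after $t$ steps. Put
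$$M=\lambda^6,\qquad A_\ell=100^{L-\ell}\lambda^2,$$
so that $\lambda^2\le A_\ell\le\lambda^3$ and $\sum_{j>\ell}A_j\le A_\ell/99$.

**Definition 1.4.** A time interval $[t_0,t_1]$ is an *$\ell$-block* if

1. at time $t_0$ there is no head of level at most $\ell$;
2. $N_j(t)\le A_j$ throughout the interval, for all $j\ge\ell$;
3. either $M$ distinct base nodes of level $\ell$ fire in $(t_0,t_1]$, or $N_\ell(t_1)=A_\ell$.

**Lemma 1.6.** *For $\ell\ge1$, every $\ell$-block contains $\lambda$ blocks of level $\ell-1$ with disjoint interiors.*

*Proof.* Consider a subinterval that begins with no head of level below $\ell$. Call it *costly* if $M$ distinct base nodes of level $\ell-1$ fire in it. A costly subinterval contains an $(\ell-1)$-block: stop it as soon as either alternative in condition 3 holds for level $\ell-1$. So it suffices to find $\lambda$ costly subintervals with disjoint interiors.

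*Case 1: $M$ distinct base nodes of level $\ell$ fire.* Cut the block after every $\lambda^5$-th new one, obtaining $\lambda$ pieces. By Lemma 1.4, each piece begins with no head of level below $\ell$. It begins with at most $2\lambda^3$ heads, hence at most $2\lambda^4$ lit nodes.

Each base node of level $\ell$ has two pairs of height $3\ell-2$ among its descendants, and these are lit when it fires. If a piece were not costly, its initial configuration would form a $2\lambda^3$-list discovering at least $2\lambda^5-2\lambda^4$ pairs. This contradicts Lemma 1.5.

*Case 2: $N_\ell(t_1)=A$, where $A=A_\ell$.* Let $r_1>\dots>r_A$ be the heads of level $\ell$ at time $t_1$. Let $s_i\in(t_0,t_1]$ be the last time, up to $t_1$, that $r_i$ fired. Then $r_i$ is a head throughout $[s_i,t_1]$, so only nodes below $r_i$ fire in $(s_i,t_1]$. In particular $s_1<\dots<s_A$.

Suppose fewer than $\lambda$ of the intervals $[s_{i-1},s_i]$ are costly. List the configurations at $s_1$ and at the right ends of the costly intervals. We check that this is an $m$-list with $m=11A/10$.

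All heads at time $s_i$ are numbered at least $r_i$. Their groups therefore survive until $t_1$, changing only by attaching, swapping and merging. So a pair containing a head at a listed time still contains one at $t_1$, and there are at most $A+A/99$ such pairs.

Along the list, the status of a pair can change only through the appearance of its major head, the appearance of its minor head, an attachment, a swap or a merge. Each occurs at most once. For the swap this is because the proper signs of nodes above $r_i$ do not change after $s_i$. Thus we have an $m$-list.

Now let $[s_{i-1},s_i]$ be an interval that is not costly. Since the preceding listed time, fewer than $AM\le\lambda^9$ distinct base nodes of level $\ell-1$ have fired. So playing the list reproduces the run through time $s_i$.

At that time at least two pairs of height $3\ell-2$ below $r_i$ are lit. Their nodes are not lit at any $s_j$ with $j<i$, because a node lit then belongs at time $t_1$ to the group of a head numbered at least $r_j$. These pairs are therefore discovered, and they are different for different $i$.

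The list thus discovers at least $2(A-\lambda)>3m/2$ pairs, again contradicting Lemma 1.5. ∎

*Proof of Theorem 1.1.* All base nodes of level $L$ eventually fire, so an initial part of the run is an $L$-block. By Lemma 1.6 the run has at least $\lambda^L$ steps. This holds with probability at least $1-2^{-\lambda}$ for each deterministic local rule with $2\lambda$ bits of memory.

Given a randomized rule with $\lambda$ bits, fix its seed and its coins for the first $2^\lambda$ steps, and add a step counter modulo $2^\lambda$. The result is a deterministic rule with $2\lambda$ bits. It agrees with the original for $2^\lambda\ge\lambda^L$ steps, so the same bound applies.

There are at most $2R+2R^2\le\lambda^{203}$ generators. Given $n$, take the largest $L$ with $\lambda^{203}\le n$. Pad to $n$ generators with new ones that are never enabled and occur only in the second sum of (1.2). Then $\lambda\ge n^{1/203}/100$ and $L=\Omega(\log n)$, which gives the theorem. ∎

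*Remark 1.* The theorem does not cover rules that release several constraints at once, or that read $\langle v_g,p\rangle$ for generators outside $S\cup I$. Nor does it cover rules with large memory, such as one counter for every generator. We have not tried to optimize $c$.

## 2 Examples

In this section we apply the construction to three standard forms of the algorithm.

### 2.1 Enumerators

The definition of an enumeration scheme in [9] permits entries that release several constraints. The two kinds singled out there, the *simple* enumerator used in all its computations and the *efficient* enumerators, have no such entries on a simple polyhedron. They are orderings of the codimension-1 superfaces.

**Theorem 2.1.** *For every large $n$ there is an $n$-dimensional simplicial cone with the following property. Attach to each face any ordering of its codimension-1 superfaces, independent of $p$. Then for some $p$, Algorithm 1.1 of [9], started at the apex, makes at least $n^{c\log n}$ ascents. The same holds for some simplex and some parallelepiped, started at a suitable vertex.*

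*Proof.* Taking the first improving entry of a list is a local rule with no memory. Identify the span of $\mathcal P$ with $\mathbb R^n$ and replace $p$ by its projection on that span, which changes no $z^T$. Generators that are not enabled have positive multipliers at the optimum, so $p\notin\mathcal P$. Since $\mathcal P$ is a cone, the open segment from the apex to $p$ misses it. Thus the apex is an admissible starting point in [9], and Theorem 1.1 applies.

For the bounded versions, choose $\Theta$ larger than $\sum_g|z^T_g|$ for all forests and all faces $T$ of enabled generators. Add either the constraint $\sum_gz_g\le\Theta$ or the constraints $z_g\le\Theta$. The run never reaches the new facets. ∎

### 2.2 Constrained Least Squares

Minimizing $\|Vz-p\|$ over $z\ge0$ is the nonnegative least squares problem. The Lawson–Hanson algorithm [8] starts at $z=0$ and takes the steps of Section 1, choosing the most negative multiplier. Theorem 1.1 supplies a single design matrix $V$ for which every local replacement of that choice with at most $n^c$ bits of memory needs $n^{\Omega(\log n)}$ iterations on some right-hand side. This remains true when the replacement is tailored to $V$.

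### 2.3 Wolfe's Method

**Theorem 2.2.** *There is $c'>0$ such that the following holds for infinitely many $D$. Consider an insertion rule for Wolfe's method, deterministic or randomized, with at most $D^{c'}$ bits of memory. Suppose it sees only the indices and exact coordinates of the points in the current corral and of all improving points. Then on some simplex in $\mathbb R^D$ with rational vertices of polynomial size, started at the vertex of least norm, its expected number of major cycles is at least $D^{c'\log D}$.*

*Proof.* Keep only the $D=2R$ enabled generators and delete the second sum in (1.2). The residuals determine the coefficients by downward induction, so the columns $v_g\in\mathbb R^D$ are still independent. Lemmas 1.2–1.4 hold with the same proofs. They also hold if coefficients that vanish together are removed one at a time, on reading the current face as the working set.

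Take the vertices $-p$ and $\Theta v_g-p$, with $\Theta$ large. Then $-p$ has least norm and has positive weight in every affine minimizer of the run. Hence the major cycles are the steps of Section 1.

Now $p$ is independent of the forest, and the coordinates of a vertex are determined by the name of its generator. Index the vertices by node and sign. The rule's input is then a fixed function of $S$ and $I$, so the counting argument applies unchanged. Averaging over forests completes the proof. ∎
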